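# A Short Proof of an Error Bound for Gaussian Process Quantile Estimation on a Finite Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the error bound on which Jala, Lévy-Leduc, Moulines, Conil and Wiart base their GPQE strategy for quantile estimation. The setting is theirs: $f$ is a sample of a Gaussian process with known covariance, it is evaluated sequentially and without noise on a finite grid, and the target is a quantile of its values on that grid. We consider the grid point whose confidence interval extends farthest on both sides of the estimated quantile. A single chain of inequalities at this point gives the bound, with the same constant and the same confidence level. It also shows that the posterior standard deviation need only be maximized over a subset of the original search set.

**Keywords:** Gaussian process, quantile estimation, confidence bounds, straddle score

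## 1 Introduction

A numerical simulation of the exposure of a fetus to an electromagnetic field can take hours, so quantiles of the exposure have to be estimated from few runs. For this purpose, Jala et al. (2014) model the response $f$ by a Gaussian process and use the quantile of the posterior mean as an estimator. Their main theoretical result, Proposition 2 of their paper, states that with high probability the error on the grid quantile is at most the largest half-width of the pointwise confidence intervals *within a search set*. Their GPQE strategy evaluates $f$ where this half-width is attained.

The difficulty is to obtain the restriction to the search set together with the constant one. Since order statistics are 1-Lipschitz for the supremum norm, the bound is immediate if the maximum is taken over the whole grid. Jala et al. (2014) obtain the restriction through two series of comparisons between empirical distribution functions, in which sums over the grid are reduced to sums over the search set. In work on value-at-risk optimization, Nguyen et al. (2021, Theorem 1) show that some pointwise confidence interval contains the confidence interval of the quantile. They call the corresponding input a *lacing value*. This localizes the error, but bounds it by a full width, so a factor two is lost.

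Here we shall use the *straddle* score, which Bryan et al. (2005) introduced for level set estimation. Gotovos et al. (2013) analyzed it under the name of ambiguity. Their analysis rests on the fact that a point classified with respect to a threshold can be on the wrong side by no more than its score, and we borrow this idea. Related criteria have been used with the estimated quantile as the threshold in order to choose evaluation points; see Jala et al. (2014, Section 2.4) and Schultz et al. (2026).

Our observation is that, for this threshold, we know how many points fall on each side. The largest score therefore bounds the error of the quantile, and its maximizer automatically belongs to the search set. The proof then requires no decomposition of the grid along the search set and no separate existence theorem. To our knowledge, this argument is new. The only probabilistic ingredient is the usual confidence band of Srinivas et al. (2012), which we also prove.

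Section 2 sets out the notation and the results, and Section 3 concludes. The proofs are given in Section 4.

## 2 Description of the results

Let $A\subset\mathbb R^d$ be a grid of $m$ points, let $\alpha$ and $\delta$ be in $(0,1)$, and let $f$ be a sample from $\mathrm{GP}(0,k)$, where the covariance function $k$ is known. We observe $y_i=f(x_i)$ at points $x_1,x_2,\dots$ of $A$. These points are chosen by an arbitrary measurable rule, which may use the previous observations and auxiliary randomness independent of $f$. This covers fixed designs as well as GPQE. All probabilities refer to one such rule.

After $t$ evaluations, the posterior mean and variance are

$$
\mu_t(x)=\mathbf k_t(x)'K_t^{-1}\mathbf y_t,\qquad \sigma_t(x)^2=k(x,x)-\mathbf k_t(x)'K_t^{-1}\mathbf k_t(x),
$$

where $\mathbf y_t=(y_i)_{i\le t}$, $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$ and $K_t=[k(x_i,x_j)]_{i,j\le t}$. A pseudo-inverse is used if $K_t$ is singular. The confidence bounds are

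$$
\mu_t^U=\mu_t+\sqrt{\beta_t}\,\sigma_t,\qquad \mu_t^L=\mu_t-\sqrt{\beta_t}\,\sigma_t,\qquad \beta_t=2\ln\frac{\pi^2t^2}{6}+2\ln\frac m\delta . \tag{1}
$$

For $g:A\to\mathbb R$, define

$$
Q(g)=\inf\Big\{q:\ \frac1m\sum_{x\in A}\mathbf 1_{\{g(x)\le q\}}>\alpha\Big\}.
$$

This is the $r$th smallest value of $g$, counted with multiplicity, where $r=\lfloor m\alpha\rfloor+1$. Hence, for any real $c$,

$$
\begin{aligned}
Q(g)\le c&\iff g\le c\ \text{ at } r \text{ points or more},\\
Q(g)\ge c&\iff g\ge c\ \text{ at } m-r+1 \text{ points or more}.
\end{aligned}\tag{2}
$$

In particular, $g\le h$ implies $Q(g)\le Q(h)$. The target, its estimator and its confidence bounds are

$$
\tilde q_\alpha=Q(f),\qquad \hat q_{\alpha,t}=Q(\mu_t),\qquad \hat q^L_{\alpha,t}=Q(\mu^L_t),\qquad \hat q^U_{\alpha,t}=Q(\mu^U_t).
$$

Following Jala et al. (2014, Equation (15)), we put

$$
U_{\alpha,t}=\{x\in A:\mu_t^U(x)\ge\hat q^U_{\alpha,t}\},\qquad L_{\alpha,t}=\{x\in A:\mu_t^L(x)\le\hat q^L_{\alpha,t}\}. \tag{3}
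$$

The set $U_{\alpha,t}$ is the search set. The larger sets that appear in their proofs are treated in Section 2.2.

### 2.1 The error bound

The straddle score of $x$ at the threshold $\hat q_{\alpha,t}$ is

$$
s_t(x)=\min\{\mu_t^U(x)-\hat q_{\alpha,t},\ \hat q_{\alpha,t}-\mu_t^L(x)\}=\sqrt{\beta_t}\,\sigma_t(x)-|\mu_t(x)-\hat q_{\alpha,t}|. \tag{4}
$$

Let $z_t$ be any maximizer of $s_t$ over $A$, and let $s_t^*=s_t(z_t)$. The following three results are proved in Section 4. Each implies the proposition with the same number in Jala et al. (2014), for the sets (3).

The first one places an interval centered at the estimator between the confidence interval of the quantile and that of $f(z_t)$.

**Proposition 1.** *Let $f$ be a sample from $\mathrm{GP}(0,k)$, observed without noise on the finite grid $A$ according to a rule as above. With probability greater than $1-\delta$, for all $t\ge1$,*

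$$
\mu_t^L(z_t)\ \le\ \hat q_{\alpha,t}-s_t^*\ \le\ \hat q^L_{\alpha,t}\ \le\ \tilde q_\alpha\ \le\ \hat q^U_{\alpha,t}\ \le\ \hat q_{\alpha,t}+s_t^*\ \le\ \mu_t^U(z_t). \tag{5}
$$

*The four inequalities that do not involve $\tilde q_\alpha$ always hold.*

The error bound can be read directly from (5).

**Proposition 2.** *Under the assumptions of Proposition 1, $z_t$ belongs to $U_{\alpha,t}\cap L_{\alpha,t}$ and, with probability greater than $1-\delta$, for all $t\ge1$,*

$$
|\hat q_{\alpha,t}-\tilde q_\alpha|\ \le\ s_t^*\ \le\ \sqrt{\beta_t}\max_{x\in U_{\alpha,t}\cap L_{\alpha,t}}\sigma_t(x)\ \le\ \sqrt{\beta_t}\max_{x\in U_{\alpha,t}}\sigma_t(x). \tag{6}
$$

The inequality between the two ends of (6) is the main result of Jala et al. (2014). Their last proposition compares $f$ with the quantile on $U_{\alpha,t}\cap L_{\alpha,t}$. For the sets (3), its constant 4 can be replaced by 2.

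**Proposition 3.** *Under the assumptions of Proposition 1, with probability greater than $1-\delta$, for all $t\ge1$ and all $x\in U_{\alpha,t}\cap L_{\alpha,t}$,*

$$
|f(x)-\tilde q_\alpha|\le2\sqrt{\beta_t}\,\sigma_t(x).
$$

### 2.2 Additional remarks

These remarks are not needed for the proofs.

**The choice of the point.** By (5), $z_t$ is a lacing value, but an arbitrary lacing value would not give the constant one. Take $m=3$, $r=2$ and the confidence intervals $[-1,1]$, $[-3,1]$ and $[-1,-1]$. Then $\hat q_{\alpha,t}=\hat q^L_{\alpha,t}=-1$ and $\hat q^U_{\alpha,t}=1$. The first point is a lacing value of half-width 1, yet the error equals 2 when $f=\mu_t^U$. Here $z_t$ is the second point, and all the terms of (6) are equal.

The bound $s_t^*$ can also be strictly smaller than the original one. For $m=2$, $r=1$ and the intervals $[0,0]$ and $[2,4]$, we have $s_t^*=0$, whereas the last term of (6) is 1.

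**The larger search sets.** The supplementary proofs of Jala et al. (2014) work with

$$
U^+_{\alpha,t}=\{x\in A:\mu_t^U(x)\ge\hat q^L_{\alpha,t}\},\qquad L^+_{\alpha,t}=\{x\in A:\mu_t^L(x)\le\hat q^U_{\alpha,t}\}.
$$

Since $\hat q^L_{\alpha,t}\le\hat q^U_{\alpha,t}$, these sets contain those of (3). Proposition 2 thus holds for them too, and the main result is covered under either definition.

Proposition 3 has to be modified for the larger sets. If $x\in U^+_{\alpha,t}\cap L^+_{\alpha,t}$, then $[\mu_t^L(x),\mu_t^U(x)]$ meets $[\hat q^L_{\alpha,t},\hat q^U_{\alpha,t}]$. On the event of Lemma 1 below, (5) and (6) therefore give

$$
|f(x)-\tilde q_\alpha|\le2\sqrt{\beta_t}\,\sigma_t(x)+2s_t^*\le4\sqrt{\beta_t}\max_{U^+_{\alpha,t}\cap L^+_{\alpha,t}}\sigma_t .
$$

This maximum cannot be replaced by $\sigma_t(x)$. Take $A=\{a,b\}$, $\alpha=1/2$ and $x_1=a$, with $f(a)$ and $f(b)$ independent standard Gaussian variables. When $-\sqrt{\beta_1}\le f(a)<f(b)$, the point $a$ lies in both larger sets at $t=1$ and $\sigma_1(a)=0$, but $f(a)\ne\tilde q_\alpha$. This event has probability at least $1/2-e^{-\beta_1/2}>1/2-\delta$, which exceeds $\delta$ for $\delta\le1/4$.

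## 3 Conclusion

In this paper, we derived the GPQE error bound from the maximizer of the straddle score at the estimated quantile. This one point both controls the error and lies in the search set. Like the original result, ours concerns the quantile on a finite grid and a known covariance function. It does not account for the discretization error or for the estimation of hyperparameters.

## 4 Supplementary material: Proofs

We first establish the confidence band. It is the noise-free form of Lemma 5.1 of Srinivas et al. (2012), and the proof is the standard union bound.

**Lemma 1.** *Under the assumptions of Proposition 1, the event*

$$
E=\{\mu_t^L(x)\le f(x)\le\mu_t^U(x)\ \text{ for all } x\in A \text{ and all } t\ge1\}
$$

*has probability greater than $1-\delta$.*

**Proof of Lemma 1.** By conditioning on the auxiliary randomness, we may assume that the rule is deterministic. Fix $t$ and $x$. For a nonrandom design $(a_1,\dots,a_t)$, the residual $f(x)-\mu_t(x)$ has distribution $\mathcal N(0,\sigma_t(x)^2)$ and is independent of $f(a_1),\dots,f(a_t)$. These values determine whether the rule selects that design, so the residual has the same distribution conditionally on its selection. Thus, if $Z$ and $Z'$ are independent standard Gaussian variables,

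$$
\mathbb P\big(|f(x)-\mu_t(x)|>\sqrt{\beta_t}\,\sigma_t(x)\big)\le\mathbb P(Z^2>\beta_t)<\mathbb P(Z^2+Z'^2>\beta_t)=e^{-\beta_t/2}=\frac{6\delta}{\pi^2mt^2}.
$$

Summing over $x\in A$ and $t\ge1$ gives $\mathbb P(E^c)<\delta$. $\square$

**Proof of Proposition 1.** Write $q=\hat q_{\alpha,t}=Q(\mu_t)$. By (2) and (4):

- At least $r$ points satisfy $\mu_t(x)\le q$. At each of them, $\mu_t^U(x)=q+s_t(x)\le q+s_t^*$. Hence $\hat q^U_{\alpha,t}\le q+s_t^*$.
- At least $m-r+1$ points satisfy $\mu_t(x)\ge q$. At each of them, $\mu_t^L(x)=q-s_t(x)\ge q-s_t^*$. Hence $\hat q^L_{\alpha,t}\ge q-s_t^*$.

The first and last inequalities of (5) are the definition (4) at $x=z_t$. The two middle ones hold on $E$ because $Q$ is monotone. $\square$

**Proof of Proposition 2.** The inequalities of (5) that always hold give $\mu_t^L(z_t)\le\hat q^L_{\alpha,t}$ and $\mu_t^U(z_t)\ge\hat q^U_{\alpha,t}$, that is, $z_t\in U_{\alpha,t}\cap L_{\alpha,t}$. On $E$, (5) and (4) give $|\hat q_{\alpha,t}-\tilde q_\alpha|\le s_t^*\le\sqrt{\beta_t}\,\sigma_t(z_t)$, and (6) follows. $\square$

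**Proof of Proposition 3.** Let $x\in U_{\alpha,t}\cap L_{\alpha,t}$. On $E$, the interval $[\mu_t^L(x),\mu_t^U(x)]$ contains $f(x)$, and by (3) and (5) it also contains $\tilde q_\alpha$. Its length is $2\sqrt{\beta_t}\,\sigma_t(x)$. $\square$

## References

Bryan, B., J. Schneider, R. C. Nichol, C. J. Miller, C. R. Genovese, and L. Wasserman (2005). Active learning for identifying function threshold boundaries. In *Advances in Neural Information Processing Systems 18*.

Gotovos, A., N. Casati, G. Hitz, and A. Krause (2013). Active learning for level set estimation. In *Proceedings of the Twenty-Third International Joint Conference on Artificial Intelligence*, pp. 1344–1350.

Jala, M., C. Lévy-Leduc, É. Moulines, E. Conil, and J. Wiart (2014). Sequential design of computer experiments for the assessment of fetus exposure to electromagnetic fields. Manuscript of September 26, 2014, with supplementary material; later published in *Technometrics*. Our numbering refers to the manuscript.

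Nguyen, Q. P., Z. Dai, B. K. H. Low, and P. Jaillet (2021). Value-at-risk optimization with Gaussian processes. In *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2105.06126.

Schultz, J., M. Essou, and U. Römer (2026). Efficient robust optimization via an adaptive mono-level Gaussian process surrogate. arXiv:2611.22467.

Srinivas, N., A. Krause, S. M. Kakade, and M. W. Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory 58*(5), 3250–3265.
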